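# Optimal Regret and Sliding-Window Thompson Sampling for Randomly Changing Settings

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for non-stationary Multi-Armed Bandit (MAB) problems usually count the changes or limit their speed. They do not say what a given mixture of small and large changes costs, or whether a sliding window is the right response to it. We answer both questions when the expected rewards of $K$ Bernoulli arms follow independent reflected random walks whose step has an *arbitrary* symmetric law. The model includes abrupt changes, smooth changes, and combinations of any number of magnitudes. When the walks are slow compared with a fixed power of $1/K$, we determine the smallest long-run regret per round of any policy. The formula is explicit and exact up to absolute constants, with no logarithmic gap and no loss in $K$. It shows that changes of size $1/K$ are the most harmful, and that the costs of changes of different sizes add up. We also prove that Sliding-Window Thompson Sampling, tuned with one moment of the law, is within a polylogarithmic factor of this optimum, uniformly in $K$, whenever large changes are no more likely than small ones.

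## 1. Introduction

In a MAB problem, a learner repeatedly selects one of $K$ arms and observes only the reward of that arm. If the expected rewards move over time, her performance is measured against a clairvoyant who always plays the currently best arm. She can then never stop exploring, since a discarded arm may have improved.

Applications such as pricing, advertising and channel selection involve changes of many sizes at once. Trovò, Paladino, Restelli, and Gatti (2020) proposed Sliding-Window Thompson Sampling (SW-TS) as a single *passive* method for both abrupt and smooth changes. They closed by asking for bounds that depend on the magnitude of the changes and on their distribution over time. A related question is how much a sliding window loses against an *active* policy that knows the dynamics and schedules its exploration accordingly. Worst-case analysis cannot tell, because its lower bounds hold only on specially constructed instances.

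We study these questions when the changes are drawn independently from a fixed law. Our contributions are the following:

- we define an explicit functional $\Phi$ of the law and of $K$, and design a policy whose average regret is $O(\Phi)$;
- we prove that every policy has average regret $\Omega(\Phi)$, for each individual law;
- we prove that the unmodified SW-TS algorithm has average regret $\tilde O(\Phi)$ if large changes are no more likely than small ones, and $\tilde O(\sqrt K\,\Phi)$ in general.

The results require symmetric changes, independent and identically distributed arms, and the slowness condition of Assumption 2. We do not optimize constants or report experiments.

## 2. Related Works

The closest work is by Slivkins and Upfal (2008), who introduce bandits whose means follow reflected walks with volatility $\sigma$. For noisy rewards, they and Slivkins (2014) obtain average regret $\tilde O(K\sigma)$. The lower bound of Slivkins and Upfal has order $K\sigma^2$ and holds even if a pull reveals the mean. We know of no matching lower bound for noisy rewards, and of no sharp result for general step laws. Our theorems give $\Theta(K\sigma)$ as a special case. For general random environments, Min and Russo (2023) bound the regret through the entropy rate of the optimal arm.

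A second line of work considers deterministic means. Garivier and Moulines (2011) treat abrupt changes, Combes and Proutiere (2014) smooth ones, and Besbes, Gur, and Zeevi (2014) a variation budget. Regret $\tilde O(\sqrt{KSN})$ over $N$ rounds is attainable without knowing the number $S$ of changes (Auer, Gajane, & Ortner, 2019). This remains true if only significant changes of the best arm are counted (Suk & Kpotufe, 2022), and against an oblivious adversary (Zhang, 2026). In our model this rate can exceed the optimum by a factor $K$. Fiandri, Metelli, and Trovò (2024) find errors in the original analysis of SW-TS and give corrected bounds in terms of a minimum gap. We use neither analysis.

Several of our tools have precedents. Resting an arm for a gap-dependent time appears in Slivkins and Upfal (2008) and Krishnamurthy and Gopalan (2021). Monitoring with sequential tests that usually stop early appears in Banerjee and Veeravalli (2012). Our lower bound builds on the hidden-change argument of Garivier and Moulines (2011), and Lemma 6 uses a comparison from Agrawal and Goyal (2013).

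## 3. Problem Formulation

At round $t$, a policy $\mathfrak U$ selects an arm $i_t\in\{1,\dots,K\}$, with $K\ge2$, and receives a Bernoulli reward of mean $\mu_{i_t,t}$. Given the means, the rewards are independent. The dynamic and average pseudo-regret are

$$\overline R_N(\mathfrak U)=\mathbb E\sum_{t=1}^N\Big(\max_i\mu_{i,t}-\mu_{i_t,t}\Big),\qquad \overline{AR}(\mathfrak U)=\limsup_{N\to\infty}\frac{\overline R_N(\mathfrak U)}N,$$

where the expectation also covers the means. Let $\overline{AR}^*$ be the infimum over all policies, including those that know the law of the changes. The symbols $\lesssim$, $\asymp$ and $O$ hide absolute constants, and $\tilde O$ also hides logarithms.

### 3.1 Randomly Changing Setting

For $y\in\mathbb R/\mathbb Z$, let $|y|\in[0,1/2]$ be its distance from $0$. The Randomly Changing MAB (RC-MAB) setting is defined as follows.

**Assumption 1.** *We have $\mu_{i,t}=\frac34-|Y_{i,t}|$ and $Y_{i,t+1}=Y_{i,t}+\xi_{i,t}$. The $Y_{i,1}$ are uniform on $\mathbb R/\mathbb Z$, the steps $\xi_{i,t}$ are copies of a symmetric variable $\xi\in[-1/2,1/2]$, and all these variables are independent.*

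Each mean is thus a stationary walk reflected at $1/4$ and $3/4$. We call $|Y_{i,t}|$ the *depth* of arm $i$. Steps $\pm\sigma$ give a smoothly changing setting, while a step that is usually zero gives an abruptly changing one.

### 3.2 The Cost of a Law

Define

$$\psi(u)=\min\{u^2,1/u\},\qquad \rho=\sqrt{\mathbb E\,\psi(K|\xi|)}.$$

**Assumption 2.** *We have $0<\rho\le K^{-C_0}$, where $C_0$ is a sufficiently large absolute constant.*

Let $a=1/K$, and let $\varepsilon$ be the number of the form $2^{-j}a$ with $\rho\le K\varepsilon^2<4\rho$. Divide the possible magnitudes into *bins* of three kinds:

- the bin $[0,\varepsilon]$;
- the *fine* bins $(y,2y]$, for $y=\varepsilon,2\varepsilon,4\varepsilon,\dots,a/2$;
- the *coarse* bins $(la,(l+1)a]$, for integers $1\le l<K/2$.

The cost of the law is

$$\boxed{\ \Phi=\sum_{\text{bins }B}\sqrt{v_B},\qquad v_B=\mathbb E\big[\psi(K|\xi|)\,\mathbb 1\{|\xi|\in B\}\big].\ }$$

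Here $a$ is the typical spacing between the best arms, and $\varepsilon$ is the precision below which the algorithm stops ranking them. Since $\rho^2=\sum_Bv_B$, we have $\rho\le\Phi\lesssim\rho\sqrt{K+\log(1/\rho)}$.

## 4. The Survey-Commit-Verify Algorithm

The Survey-Commit-Verify (SCV) algorithm makes rare, accurate measurements of the gaps. Between them it runs cheap tests for changes, at rates determined by the gaps and by the law. All proofs are in the appendices.

### 4.1 The Algorithm

SCV uses the adversarial bandit algorithm INF (Lemma 1). The *fallback* on a set of arms is INF restarted every $\lceil\varepsilon^{-2}\rceil$ rounds. A *verification with limit $L$* repeats a pass-or-fail check. It succeeds as soon as passes outnumber failures, and fails if this has not happened after $L$ checks.

Set $\eta=a/100$, $n_0=\lceil10\eta^{-2}\ln(1/\varepsilon)\rceil$ and $T=\lceil\varepsilon^{-2}(K\varepsilon)^{-1/2}\rceil$. Within an epoch, the rounds congruent to $i$ modulo $\lceil K/\varepsilon\rceil$ are *reserved* for arm $i$. INF ignores reserved rounds, proposing any of its arms in them.

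**Algorithm 1: one epoch of SCV**

1. Pull every arm $n_0$ times, and let $\hat d_i\in[0,1/2]$ be its estimated depth. Let $\hat D$ be the second smallest estimate and $r=\hat D+2a$. The $k\ge2$ arms with $\hat d_i\le\hat D+a$ are *contenders*, and the others are *outsiders*.
2. For the next $T$ rounds, play the arm proposed by Block($a$), except when Line 3 needs a reserved round.
3. For each outsider $i$, set
$$g_i=\hat d_i-\hat D,\qquad H_i=\mathbb P\big(|\xi|>\eta,\ \big||\xi|-\hat d_i\big|\le r\big),\qquad \tau_i=\Big\lceil\sqrt{K/(H_i\hat d_i)}\Big\rceil.$$
After every $\tau_i$ rounds (never, if $H_i=0$), run a verification with limit $\lceil40\ln(1/\varepsilon)\rceil$. Each check pulls $i$ in $\lceil10/g_i^2\rceil$ of its reserved rounds, and passes if the estimated depth exceeds $\hat D+g_i/2$. A failed verification raises an *alarm*.
4. Group the pulls of each contender into consecutive batches of $n_0$. A batch with estimated depth above $2r$ raises an alarm.
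5. After an alarm, use the fallback on all arms until the epoch ends.

For contenders $v\ne j$, Check($v,j,h$) runs INF on all contenders for $\lceil C_1k/h^2\rceil$ rounds, adding $3h/2$ to the rewards of $j$. It passes if $v$ is played in more than half of the unreserved rounds. For a fine bin, let $s_y=y\sqrt{\mathbb P(y<|\xi|\le2y)}$, and define

$$\alpha_h=\sum_ys_y\sqrt{\min\{h/y,\ y/h\}}+\varepsilon^2\sqrt{\varepsilon/h}+\varepsilon^2\sqrt{Kh},\qquad\tau_h=\lceil1/\alpha_h\rceil.$$

The constants $C_1$ and $C_2$ are absolute and sufficiently large.

**Algorithm 2: Block($h$), on a given interval of rounds**

1. Let $m=h/\varepsilon$. If $m<C_2k^2$, use the fallback on the contenders throughout.
2. Otherwise, run Check($v,j,4h$) $L=\lceil12\ln m\rceil$ times for each ordered pair. Accept $v$ if, for every $j\ne v$, more than half of these checks pass.
3. If no arm is accepted, halve the remaining interval and call Block($h/4$) on each half.
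4. Otherwise, *commit* to an accepted arm $v$ and propose it. Every $\tau_h$ rounds, counted from the start of the block, interrupt to verify Check($v,j,h$) with limit $L$ for each $j\ne v$. After a failed verification, use the fallback on the contenders until the block ends.

### 4.2 Analysis in the Randomly Changing Setting

**Theorem 1.** *Under Assumptions 1 and 2, $\overline{AR}(\mathrm{SCV})\lesssim\Phi$.*

**Theorem 2.** *Under Assumptions 1 and 2, every policy satisfies $\liminf_N\overline R_N(\mathfrak U)/N\gtrsim\Phi$. Consequently,*

$$\overline{AR}^*\asymp\Phi.$$

Knowledge of the law can be removed from Theorem 1 by the standard device of running a bandit over policies. For a given $K$, an instance of SCV is specified by finitely many integers, so the instances can be enumerated. In stage $n$, use $n^3$ intervals of $n$ rounds, and let INF choose which of the first $n$ instances to run afresh in each interval. Its excess regret per round is $O(1/n)$. By stationarity, the resulting single policy has average regret $O(\Phi)$ for every law satisfying the assumptions.

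### 4.3 Analysis in the Abruptly and Smoothly Changing Settings

Evaluating $\Phi$ gives the following rates.

**Corollary 1.** *Under Assumptions 1 and 2, the order of $\overline{AR}^*$ is:*

| Change of each arm at each round | Optimal average regret |
|---|---|
| Step $\pm\sigma$ | $K\sigma$ |
| Uniform redraw with probability $p$ | $\sqrt p$ |
| Step $\pm y$ with probability $p$ | $\sqrt p\,\min\{Ky,(Ky)^{-1/2}\}$ |
| Step $\pm y$ with probability $p\le\frac12$, otherwise $\pm\sigma$ | $K\sigma+\sqrt p\,\min\{Ky,(Ky)^{-1/2}\}$ |

Uniform redraws have the same cost, up to constants, for every number of arms. For steps of size $1/2$, the best arm changes at rate $\Theta(p)$, so the rate $\sqrt{KSN}$ gives $\sqrt{Kp}$ per round, whereas the optimum is $\sqrt{p/K}$. The last row shows that the abrupt and smooth costs add. A product of the two, as in Corollary 8 of Trovò et al. (2020), is unattainable in this model.

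**Corollary 2.** *For fixed $K$ and $\|\xi\|_2\to0$, the order of $\overline{AR}^*$ lies between $\|\xi\|_2$ and $\|\xi\|_2\sqrt{\log(1/\|\xi\|_2)}$. Both extremes occur.*

The range follows from the bounds on $\Phi$ in Section 3.2, and steps $\pm\sigma$ attain its lower end. For the upper end, let $J=\lfloor\frac14\log_2(1/\sigma)\rfloor$. Give the magnitude $2^{-j}a$ probability $4^j\sigma^2/J$ for $0\le j<J$, and put the remaining mass at zero. Then $\rho=\sigma$ and $\Phi=\sigma\sqrt J$.

## 5. Sliding-Window Thompson Sampling

Suppose arm $i$ had $n_{i,t}$ pulls and $S_{i,t}$ successes in the $\tau$ rounds before $t$. SW-TS independently draws $\vartheta_{i,t}\sim\mathrm{Beta}(S_{i,t}+1,\,n_{i,t}-S_{i,t}+1)$ and plays the arm with the largest sample.

**Theorem 3.** *Let $\bar\rho^2=\mathbb E\min\{1,K^2\xi^2\}$. Under Assumptions 1 and 2, SW-TS with $\tau=\lceil K/\bar\rho\rceil$ satisfies*

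$$\overline{AR}(\text{SW-TS})\lesssim\bar\rho\,(\ln\tau)^{C}$$

*for an absolute constant $C$.*

Let $p_l$ be the probability of the $l$-th coarse bin.

**Corollary 3.** *SW-TS with this window has average regret $\tilde O(\sqrt K\,\overline{AR}^*)$. If $p_1\ge p_2\ge\cdots$, it has average regret $\tilde O(\overline{AR}^*)$.*

The first claim holds because $\bar\rho^2\le K\rho^2$. For the second, monotonicity gives $\sum_{j\le l}\sqrt{p_j/j}\ge\sqrt{lp_l}$. Hence $(\sum_l\sqrt{p_l/l})^2\ge\sum_lp_l$, and $\bar\rho\lesssim\Phi$.

The monotonicity condition covers every symmetric unimodal law and every law with $|\xi|\le1/K$. In the latter case, the window is the inverse of the root mean square change per round, whether the changes are abrupt or smooth.

## 6. Conclusions and Future Work

We determined the order of the optimal regret for each symmetric law of slow random changes, and showed that SW-TS nearly attains it for all unimodal laws. The exact logarithmic loss of SW-TS remains open. So do the regime in which Assumption 2 fails, persistent trends, and changes that are dependent across arms.

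## Appendix A. Preliminaries

Call a quantity *negligible* if it is $O(K^C\varepsilon^{2+\gamma})$ for absolute constants $C,\gamma>0$. We choose $C_0$ last, so that every negligible quantity below is at most a prescribed small fraction of $\rho\asymp K\varepsilon^2$. The definitions give

$$\mathbb E[\xi^2;|\xi|\le a]\le\varepsilon^4,\qquad\nu:=\mathbb P(|\xi|>a)\le K^3\varepsilon^4\le\varepsilon^{3.9}.$$

**Lemma 1** (Audibert & Bubeck, 2009). *For every fixed table of rewards in $[0,1]$, with $k$ arms and $n$ rounds, the expected regret of INF against each arm is $O(\sqrt{kn})$.*

**Lemma 2.** *Let $O_n$ be the largest absolute partial sum of $n$ steps. Then*

$$\mathbb P(O_n>z)\le n(\varepsilon^4/z^2+\nu),\qquad\mathbb EO_n\le2\varepsilon^2\sqrt n+n\nu.\tag{1}$$

*Let $h\le a\le b$, and define $O_n'$ in the same way after replacing by zero the steps larger than $b$ in magnitude. Then $O_n'$ satisfies (1), and*

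$$\mathbb E(O_n'-h/2)_+\lesssim n\mathbb E[|\xi|;h<|\xi|\le b]+h^{-3}\big(n\mathbb E[\xi^4;|\xi|\le h]+n^2\varepsilon^8\big).\tag{2}$$

*Proof.* Split the steps at magnitude $a$ for (1), and at $h$ for (2). Treat the large steps by a union bound or by summing their magnitudes. By symmetry, the sums of small steps form a martingale. Apply Doob's inequalities in $L^2$ for (1), and in $L^4$ for (2), using $(x-h/2)_+\le8x^4/h^3$. ∎

**Lemma 3.** *Consider successive checks and $L\ge2$.*

*(a) If each passes with conditional probability at least $0.9$, a verification uses $O(1)$ checks in expectation and fails with probability at most $e^{-L/4}$. A majority of $L$ checks passes with probability at least $1-e^{-L/4}$.*

*(b) If each passes with conditional probability at most $p\le0.1$, a verification succeeds with probability at most $1/9$. A majority of $L$ checks passes with probability at most $10p\,e^{-L/4}$.*

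*Proof.* Couple the checks with independent ones. Part (a) follows from Wald's identity and Hoeffding's inequality. Part (b) follows from the gambler's ruin formula and the bound $(4p)^{L/2}$ on a majority. ∎

**Lemma 4.** *Let $S_n$ be the partial sums of independent $\mathrm{Be}(c)$ variables, with $c\in[1/4,3/4]$. Let $q_n$ be the mass that $\mathrm{Beta}(S_n+1,n-S_n+1)$ puts above $c$. For $\tau\ge3$ and $x\ge1/\tau$,*

$$\mathbb P\Big(\min_{n\le\tau}q_n<x\Big)\lesssim x\ln^3\tau.$$

*Proof.* Let $z_n=n\,\mathrm{kl}(\min\{S_n/n,c\},c)$, with $z_0=0$. By the Beta–Binomial identity, $q_n$ is the distribution function of $\mathrm{Bin}(n+1,c)$ at $S_n$. Zubkov and Serov (2013) show that, for a standard normal $G$ and $s<n$,

$$\mathbb P(\mathrm{Bin}(n,c)\le s)\ge\mathbb P\Big(G\le\mathrm{sgn}(s-nc)\sqrt{2n\,\mathrm{kl}(s/n,c)}\Big).$$

If $S_n<(n+1)c$, convexity gives $(n+1)\,\mathrm{kl}(S_n/(n+1),c)\le z_n+\ln4$. Thus $q_n\gtrsim e^{-z_n}/\sqrt{1+z_n}$ in all cases. So $q_n<x$ forces $z_n\ge\ln(1/x)-\frac12\ln\ln\tau-O(1)$. The claim follows from the inequality $\mathbb P(\max_{n\le\tau}z_n>z)\le e\lceil z\ln\tau\rceil e^{-z}$ for $z>1$ (Garivier & Cappé, 2011, Theorem 10). ∎

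## Appendix B. Upper Bound: Proof of Theorem 1

Epochs have deterministic length, so by stationarity it suffices to analyze one. Let $d_i$ be the depths at its start, $R=Kr$ and $\kappa=\max\{k,R\}$. When bounding the probability that a check passes, we condition on the past and on the entire paths of the means. When bounding a displacement, we condition on the past only.

### B.1 Negligible Terms

Call the survey *accurate* if $|\hat d_i-d_i|\le3\eta$ for all $i$. Call the epoch *regular* if the survey is accurate and:

- at most one step, over all arms, exceeds $\eta$ in magnitude, and none does during the survey;
- the partial sums of the other steps of each arm stay within $2\eta$;
- every batch average in Line 4 of Algorithm 1 is within $\eta$ of the average of the corresponding means.

We have $\mathbb P(|\xi|>\eta)\lesssim K^3\varepsilon^4$, and an epoch lasts $O(\varepsilon^{-5/2})$ rounds. One such *large* step therefore has probability $O(K^4\varepsilon^{3/2})$, and two have probability $O(K^8\varepsilon^3)$. By Bennett's maximal inequality, the second condition fails for a given arm with probability $O((T\varepsilon^4/\eta^2)^2)$. The remaining conditions follow from union bounds and the Azuma–Hoeffding inequality. Irregular epochs thus contribute negligibly to the average regret, and so do the survey rounds.

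In a regular epoch, an arm that has made no large step has depth within $5\eta$ of $\hat d_i$. For such an outsider, each check passes with probability at least $0.9$. By Lemma 3, an alarm has overall probability $O(K^4\varepsilon^{3/2})$.

Any $n$ consecutive rounds contain at most $K+\varepsilon n$ reserved ones. By Lemmas 1 and 2, from any state, a run of INF of length $n$ on $k'$ arms has expected dynamic regret, relative to those arms, at most

$$O(\sqrt{k'n})+K+\varepsilon n+2nk'\,\mathbb EO_n.\tag{3}$$

The fallback therefore costs $O(k'\varepsilon)$ per round, and the rounds after an alarm contribute negligibly.

Say that a contender has *fallen* once it makes a step larger than $4r$ in magnitude. In a regular epoch its depth is then at least $3r$, while the other contenders have depth at most $r$. It is played at most $2n_0$ more times before an alarm, which is negligible.

Three parts of the regret remain, all in regular epochs and before any alarm:

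- $R_A$, the excess of the best arm over the best contender;
- $R_B$, the regret of the checks on outsiders;
- $R_C$, the regret of Block($a$) against the best contender, excluding rounds that propose a fallen arm.

**Lemma 5.** *Let $G_t$ be the gap between the two best contenders at a fixed round $t$. For each fixed $C$, with expectations restricted to accurate surveys, and for all $z>0$ and $l\geq 0$,*

$$\mathbb E\kappa^C\lesssim1,\qquad\mathbb E[\kappa^C;G_t\le z]\lesssim Kz,\qquad\mathbb E\big[\kappa^C\,\#\{i:|K\hat d_i-l|\le R+1\}\big]\lesssim1.$$

*Proof.* Fix arms $i\ne j$. Let $\bar r$ be $3a$ plus the second smallest initial depth among the other arms, taking that depth to be $1/2$ if there are fewer than two. Let $\bar\kappa$ be $2+K\bar r$ plus the number of other arms with initial depth at most $\bar r$.

The variable $K\bar r$ has exponential tails uniformly in $K$, and the number of depths below $x/K$ is binomial with mean at most $2x$. So each moment of $\bar\kappa$ is bounded uniformly in $K$. After an accurate survey, $\kappa\le\bar\kappa$ and every contender has initial depth at most $\bar r$. This proves the first claim.

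Given the other arms, $d_i$ and $\mu_{j,t}$ are independent and uniform. Hence $\{d_i\le\bar r,\ |\mu_{i,t}-\mu_{j,t}|\le z\}$ has conditional probability at most $8\bar\kappa z/K$. Summing over pairs proves the second claim. Likewise, $|Kd_i-l|\le\bar\kappa+2$ has conditional probability $O(\bar\kappa/K)$, which proves the third. ∎

### B.2 The Terms $R_A$ and $R_B$

A verification of an outsider lasts $\tilde O(K^3/\varepsilon)$ rounds. This is less than $\tau_i\gtrsim K^{-3/2}\varepsilon^{-2}$, so successive verifications do not overlap.

At least one of the two arms with the smallest estimates makes no large step. The best contender thus always has depth at most $\hat D+5\eta$. An outsider $i$ can overtake it only by making the large step itself. By the triangle inequality, that step lies in the range defining $H_i$, and the depth of $i$ then remains at most $\hat D+9\eta$.

Each later check on $i$ passes with probability at most $0.1$. An alarm therefore follows within $O(\tau_i)$ rounds in expectation, each costing at most $r$. Given the survey,

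$$\mathbb ER_A/T\lesssim\sum_iH_i\tau_ir.$$

Next, $g_i\ge\hat d_i/R$. If $i$ makes no large step, a verification uses $O(R^2/\hat d_i^2)$ pulls in expectation, each costing at most $2\hat d_i$. Epochs with a large step add $\tilde O(K^6\varepsilon^{3/2}/\tau_i)$ per round, which is negligible. Up to negligible terms, therefore,

$$\frac{\mathbb E(R_A+R_B)}T\lesssim\mathbb E\sum_{i\text{ outsider}}R^2\sqrt{\frac{H_i}{K\hat d_i}}.$$

Put $p_0=\mathbb P(\eta<|\xi|\le a)\lesssim\rho^2$. Then $H_i$ is at most the sum of the $p_l$ with $|K\hat d_i-l|\le R+1$. For these indices, $l+1\le3RK\hat d_i$. Subadditivity of the square root and Lemma 5 give

$$\frac{\mathbb E(R_A+R_B)}T\lesssim\rho+\sum_{l\ge0}\sqrt{\frac{p_l}{l+1}}\lesssim\Phi.\tag{4}$$

### B.3 The Term $R_C$

Block($a$) does not use reserved rounds, so we may analyze it as if it continued after an alarm. Since $s_y\le\varepsilon^2$, geometric summation over the levels $h=a,a/4,\dots$ gives

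$$\varepsilon^2m^{-1/2}\le\alpha_h\lesssim\varepsilon^2,\qquad\sum_h\alpha_h\lesssim\varepsilon^2+\sum_ys_y\lesssim\Phi/K.\tag{5}$$

Line 2 of Algorithm 2, and each series of verifications in Line 4, last $O(k^3L/h^2)$ rounds. For $m\ge C_2k^2$, this is an arbitrarily small fraction of $\varepsilon^{-2}$, and hence less than $\tau_h$. Every block of level $h$ therefore has length within a factor two of $T_h=\varepsilon^{-2}m^{1/2}$. Given $k$, the positions of the potential blocks are deterministic.

**Single checks.** Lemma 1, after rescaling the rewards, and Markov's inequality give two properties of Check($v,j,h$) for large $C_1$.

- **(P1)** If $v$ leads every other contender by at least $2h$ throughout, the check passes with probability at least $0.9$. Indeed, every other pull loses at least $h/2$ against $v$.
- **(P2)** If $\mu_v-\mu_j\le h-\gamma$ throughout, with $\gamma\ge0$, it passes with probability at most $0.1\,h/(h+\gamma)$. Indeed, every pull of $v$ loses at least $h/2+\gamma$ against the modified arm $j$.

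The bonus adds at most $3h/2$ per round to (3). So each check, from any state, has expected regret $O(k^3/h)$.

**Checks and fallback in one block.** Fix a reached block with $m\ge C_2k^2$, and condition on its past. Call it *steady* if no contender moves more than $h/2$ from its starting mean. By (1) and $\varepsilon\le1/m$, the block is not steady with probability

$$O\big(kT_h(\varepsilon^4/h^2+\varepsilon^{3.9})\big)=O(km^{-1.4}).\tag{6}$$

In a steady block, an arm whose initial lead is below $3h$ is accepted with probability at most $m^{-3}$, by (P2) and Lemma 3. An arm whose initial lead is at least $3h$ satisfies (P1) throughout. Each of its $O(km^{1/2})$ verifications then uses $O(1)$ checks in expectation and fails with probability at most $m^{-3}$.

Consequently, the expected number of checks in Line 4 is $O(k^2T_h\alpha_h)$, and the fallback is used with probability $O(km^{-1.4})$. Line 2 costs $O(k^5L/h)$ in total. Per round of the block, these costs sum to at most

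$$\kappa^{O(1)}\big(\alpha_h/h+\varepsilon m^{-1.4}\big).\tag{7}$$

**Committed rounds in one block.** If the proposed arm $v$ has not fallen, neither has any better contender. Fix a round $t$ and a pair $v\ne j$, neither fallen by $t$. We bound the expected loss $(\mu_{j,t}-\mu_{v,t})_+$ on the event that the block is still committed to $v$.

Let $W_n$ be the sum, over these two arms, of the variable $O_n'$ of Lemma 2 with $b=4r$, computed backwards from $t$ within the block. There are two cases.

Suppose first that $\mu_v-\mu_j>h$ at some earlier round of the block. Let $s$ be the last such round and $\ell=\lfloor(t-s)/\tau_h\rfloor$. At least $\ell-1$ complete verifications of the pair have succeeded since $s$. By (P2) and Lemma 3, this has probability at most $9^{1-\ell}$. The expected loss is therefore at most

$$\sum_{\ell\ge0}9^{1-\ell}\,\mathbb E\big(W_{(\ell+1)\tau_h}-h\big)_+\lesssim\tau_h\beta+\frac{\tau_h^2\varepsilon^8}{h^3},$$

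by (2), where $\beta=\mathbb E[|\xi|;h<|\xi|\le4r]+h^{-3}\mathbb E[\xi^4;|\xi|\le h]$. Splitting into bins, and using $\mathbb E[|\xi|;a<|\xi|\le4r]\le16Kr^2\rho^2$, gives

$$h\beta\lesssim\sum_{y\ge h}s_y^2\frac hy+\sum_{y<h}s_y^2\frac{y^2}{h^2}+\frac{\varepsilon^4}{m^2}+R^2Kh\,\varepsilon^4\lesssim R^2\alpha_h^2.$$

Also $\alpha_h^3\ge\varepsilon^8/h^2$ by (5). The loss in this case is thus $O(R^2\alpha_h/h)$.

Otherwise, the maximum of $\mu_v-\mu_j$ in the block up to $t$ equals $h-\gamma$ for some $\gamma\ge0$. By (P2) and Lemma 3, $v$ was accepted with probability at most $m^{-3}\cdot4h/(7h+\gamma)$. The loss is at most $\gamma+W_{2T_h}$, and $\mathbb EW_{2T_h}\lesssim h$ by (1). This case contributes $O(hm^{-3})$.

Summing over pairs shows that (7) also bounds the committed rounds.

**Frequency of each level.** Fix $k$ and a sufficiently large absolute constant $C$. Let $\pi_h$ be the expectation of $\kappa^C$ times the fraction of the $T$ rounds covered by reached blocks of level $h$, restricted to accurate surveys with $k$ contenders.

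If a block starts with $G_t\ge10h$, then (P1), Lemma 3 and (6) show that some arm is accepted with probability at least $7/8$. Lemma 5, with exponent $C+2$, gives

$$\pi_a\lesssim k^{-2},\qquad\pi_{h/4}\le O(Kh/k^2)+\pi_h/8.$$

By induction, $\pi_h\lesssim Kh/k^2$. The last level has $h<C_2k^2\varepsilon$ and costs $O(k\varepsilon)$ per round, which is also covered by (7). Summing over $k$ and $h$,

$$\frac{\mathbb ER_C}T\lesssim\sum_hKh\Big(\frac{\alpha_h}h+\varepsilon m^{-1.4}\Big)\lesssim K\sum_h\alpha_h+K\varepsilon^2\lesssim\Phi.$$

Together with (4), this proves Theorem 1. ∎

## Appendix C. Lower Bound: Proof of Theorem 2

Let $M$ be a large absolute power of two. We use $\mathrm{kl}(x,x')\le\frac{16}3(x-x')^2$ on $[1/4,3/4]$. We also use that the smallest depth $D$ among $K-1$ arms lies in $[a/16,a/8]$ with probability bounded below.

### C.1 A Single Bin

Take a bin $B=(y,y+\delta]$ with $y\ge M\varepsilon$ and probability $p_B>0$, so that $\delta=\min\{y,a\}$. Put

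$$\zeta=\delta/128,\qquad n=2\big\lceil(p_B\delta y)^{-1/2}\big\rceil.$$

Then $\sqrt{v_B}\asymp K\delta/(yn)$. Fine bins have $p_B\le\varepsilon^4/y^2$, and coarse bins have $p_B\le\nu$. In both cases $np_B\le1/2$ and $n\ge y^{-2}$.

Call $B$ *stable* if $n\varepsilon^4\le\zeta^2/16$ and $n\le\varepsilon^{-3}$. An unstable bin has $\sqrt{v_B}\lesssim K\varepsilon^4/\delta^2+K\varepsilon^3$. Hence, absorbing negligible terms,

$$\sum_{B\text{ unstable}}\sqrt{v_B}\lesssim\rho/M^2.\tag{8}$$

Let $B$ be stable. Choose $J=(z,z+\zeta]\subset B$ with $p:=\mathbb P(|\xi|\in J)\ge p_B/128$. Divide time into blocks of $n$ rounds, and fix a block and an arm $i$.

Generate the steps of $i$ in the block in two stages. First draw *base* steps from the law conditioned on $|\xi|\notin J$. Then, independently with probability $p$, replace each by a step conditioned on $|\xi|\in J$. Let $E$ be the event that:

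- the smallest depth $D$ of the other arms at the start of the block lies in $[a/16,a/8]$;
- their smallest depth stays within $\zeta$ of $D$ throughout the block;
- $Y_i$ starts in $[D+z-6\zeta,\ D+z-5\zeta]$;
- the partial sums of the base steps stay within $\zeta$.

Given the first condition, the second fails with probability at most $\mathbb P(O_n>\zeta)+3K\,\mathbb EO_n$. The last fails with probability at most $2n(\varepsilon^4/\zeta^2+\nu)$. By stability and (1), both probabilities are below $1/4$. So $\mathbb P(E)\gtrsim\delta$.

Condition on the past, the other arms' paths, the starting position of $i$ and its base steps, with $E$ holding. We compare two outcomes.

*No replacement.* This has probability at least $1/2$. The gap of arm $i$ then stays in $[y-0.6\delta,\ y+2\delta]$. This remains true if its starting position exceeds $1/2$: then $\delta\ge a/2$, and the initial gap is at least $z-2D\ge z-\delta/2$.

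*Exactly one replacement, negative and among the first $n/2$ steps.* This has probability at least $pn/8$. In the second half of the block, $Y_i\in[D-10\zeta,\ D-2\zeta]$. Since $D\ge8\zeta$, arm $i$ is the best, with a lead in $[\zeta,11\zeta]$.

Let $x$ be the expected number of pulls of $i$ in the first outcome. If $x\ge1/(384y^2)$, those pulls cost $\Omega(1/y)$.

Suppose instead that $x<1/(384y^2)$. For every time and size of the replacement, the two outcomes differ only in arm $i$, by at most $3y$. The laws of the observations have divergence at most $48y^2x$, and thus total variation at most $1/4$. In the second outcome, the policy therefore misses arm $i$ in at least $3n/8-x\ge n/4$ rounds of the second half, in expectation. Weighted by the probability of that outcome, this costs $\Omega(p\zeta n^2)=\Omega(1/y)$.

Multiplying by $\mathbb P(E)$ and summing over arms, the rounds charged to $B$ have average regret

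$$\Omega\big(K\delta/(yn)\big)=\Omega(\sqrt{v_B}).$$

### C.2 Adding the Bins

Each round is charged only $O(1)$ times.

- A charged pull identifies $i$ as the played arm. Its gap lies in $[y-0.6\delta,\ y+2\delta]$ for only $O(1)$ bins.
- A charged miss identifies $i$ as the best arm. Its lead lies in $[\zeta,11\zeta]$ for only $O(1)$ fine bins. A coarse bin is identified by the most recent step of $i$ larger than $a$ in magnitude.

Let $S$ be the sum of $\sqrt{v_B}$ over the bins with $y\ge M\varepsilon$. By (8),

$$\liminf_N\overline R_N/N\gtrsim S-O(\rho/M^2).\tag{9}$$

Fix $M$ so that the subtracted term is at most $\rho/4$. Note that $\Phi\le S+(1+\log_2M)\rho$. If $S\ge\rho/2$, the theorem follows. Otherwise $\Phi\lesssim\rho$, and

$$\mathbb E[\xi^2;|\xi|\le M\varepsilon]\ge\frac{\rho^2-S^2}{K^2}\gtrsim\varepsilon^4.\tag{10}$$

It remains to prove a lower bound of order $\rho$ under (10).

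### C.3 Small Steps

Let $n=\lceil\varepsilon^{-2}\rceil$. Fix $t>n$ and an arm $i$, and let $W$ be the sum of its $n$ steps before $t$. Since $\mathbb P(|\xi|>M\varepsilon)\le\varepsilon^2$, with probability bounded below all these steps have magnitude at most $M\varepsilon$.

Conditionally on this, (10) gives $\mathbb EW^2\asymp\varepsilon^2$ and $\mathbb EW^4\lesssim\varepsilon^4$. By the Paley–Zygmund and Kolmogorov inequalities, there are absolute $c',C'>0$ such that, with probability bounded below, $|W|\ge c'\varepsilon$ and all partial sums stay within $C'\varepsilon$.

Require also that the smallest depth $D$ of the other arms at round $t$ lies in $[a/16,a/8]$, and that $Y_{i,t-n}$ is within $c'\varepsilon/2$ of $D$. The resulting event has probability $\Omega(\varepsilon)$. Negating the $n$ steps preserves both this event and the law.

For one sign, arm $i$ is best at round $t$ by at least $c'\varepsilon/2$. For the other, its gap is at least $c'\varepsilon/2$. The two laws of the observations have divergence $O(n\varepsilon^2)=O(1)$. By the Bretagnolle–Huber inequality, the probability of missing $i$ in the first case plus that of playing it in the second is bounded below.

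Each round is charged to at most two arms, the played one and the best one. The expected regret at $t$ is therefore $\Omega(K\varepsilon^2)=\Omega(\rho)$. ∎

## Appendix D. Sliding-Window Thompson Sampling: Proof of Theorem 3

Here $\lambda=\ln\tau$, and $\tilde O$ hides powers of $\lambda$. Assumption 2 gives $\tau\ge K^{10}$. Consider four consecutive blocks $I_3,I_2,I_1,I$ of $\tau$ rounds each. We show that the expected regret on $I$ is $\tilde O(K)$, which suffices because $K/\tau\le\bar\rho$.

Let $O_i$ be the largest absolute partial sum of the steps of arm $i$ over the four blocks. Call $i$ *tame* if $O_i\le a$, and *wild* otherwise. Truncation and Doob's inequality give

$$\mathbb P(i\text{ is wild})\lesssim\tau\bar\rho^2\lesssim K^2/\tau,\qquad\mathbb E[O_i^2;i\text{ is tame}]\lesssim1/\tau.\tag{11}$$

The event of two or more wild arms contributes $O(K^6/\tau)$, so assume there is at most one. Let $*$ be the tame arm with the largest mean at the start of $I_3$, and let $c$ be its smallest mean over the four blocks. Write $\vartheta_t=\max_i\vartheta_{i,t}$. We fix the paths of the means, except where we explicitly average over them.

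Let $\bar\mu_{i,t}$ be the average of the means of arm $i$ at its pulls in the current window, or $\mu_{i,t}$ if there are none. Put $w(n)=C\sqrt{\lambda/(n+1)}$ for a large constant $C$. The Azuma–Hoeffding inequality, the Beta–Binomial identity and a union bound give

$$|\vartheta_{i,t}-\bar\mu_{i,t}|\le w(n_{i,t})\quad\text{for all }i\text{ and all }t\in I_2\cup I_1\cup I,\tag{12}$$

except with probability $\tau^{-3}$. The exception contributes at most $\tau^{-2}$ to each bound below, and we omit it.

### D.1 Underestimation

**Lemma 6.** *For $J\in\{I,I_2\}$, let $U(J)=\sum_{t\in J}(c-\vartheta_t)_+$. Given the history up to $\tau$ rounds before the start of $J$, we have $\mathbb EU(J)=\tilde O(\sqrt\tau)$.*

*Proof.* Write $n_t=n_{*,t}$. Let $q_t$ be the probability of $\vartheta_{*,t}>c$, given the history before $t$. The successive rewards of $*$ from round $t-\tau$ onwards can be coupled to dominate independent $\mathrm{Be}(c)$ variables. Lemma 4 thus gives $\mathbb P(q_t<x)=\tilde O(x)$ for $x\ge1/\tau$.

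Given the history, independence of the samples implies $\mathbb P(i_t=*)\ge q_t\,\mathbb P(\vartheta_t\le c)$. Also $c-\vartheta_t\le w(n_t)$ by (12), which holds on $J$ under the stated conditioning. With $x_t=\sqrt{(n_t+1)/\tau}$,

$$\mathbb E(c-\vartheta_t)_+\le\mathbb E[w(n_t);\,q_t<x_t]+\mathbb E[w(n_t)/x_t;\,i_t=*].$$

Splitting $n_t+1$ into dyadic ranges bounds the first term by $\tilde O(\tau^{-1/2})$. At the $j$-th pull of $*$ in $J$, we have $n_t+1\ge j$. So the second terms sum to $O(\sqrt{\lambda\tau}\sum_{j\le\tau}1/j)=\tilde O(\sqrt\tau)$. ∎

### D.2 Tame Arms

Let $Z_i=O_i+\tau^{-1/2}$, and let $\Delta_i$ be the initial gap between $*$ and a tame arm $i\ne*$. Call $i$ *close* if $\Delta_i\le4(Z_i+Z_*)$, and *far* otherwise.

A far arm always has mean at most $c-3\Delta_i/4$, and loses at most $5\Delta_i/4$ against $*$. If it is played with $c-\vartheta_t<\Delta_i/4$, then (12) forces $n_{i,t}=O(\lambda/\Delta_i^2)$. This happens $O(\lambda/\Delta_i^2)$ times in any $\tau$ consecutive rounds. Each of its other pulls costs at most $5(c-\vartheta_t)$.

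The regret on $I$ due to tame arms is therefore at most

$$\underbrace{6\tau\sum_{i\text{ close}}(Z_i+Z_*)+O(\lambda)\sum_{i\text{ far}}\frac1{\Delta_i}}_{Q}\ +\ 5U',\tag{13}$$

where $U'\le U(I)$ counts only those other pulls of far arms.

The initial depths are independent of the steps, and the expected number of arms $i\ne*$ with $\Delta_i\le z$ is at most $2Kz$. Averaging over the paths, given which arms are tame, and using (11),

$$\mathbb EQ\lesssim K\tau\,\mathbb E[Z_i^2\mid i\text{ is tame}]+K\lambda^2=\tilde O(K).\tag{14}$$

Suppose there is no wild arm. We claim that $\mathbb EU'=\tilde O(Q)$ for fixed paths. If some arm is close, or if $\lambda\sum_i\Delta_i^{-2}$ exceeds a small constant times $\tau$, then $Q\gtrsim\sqrt\tau$ and Lemma 6 proves the claim.

In the remaining case, let $\Delta=\min_i\Delta_i$, and call a round *deep* if $c-\vartheta_t\ge\Delta/4$. Only deep rounds contribute to $U'$. Any $\tau$ consecutive rounds contain at most $\tau/4$ non-deep pulls of far arms, and $w(\tau/4)<\Delta/4$.

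Hence, if the current window has at most $\tau/2$ deep rounds, it has at least $\tau/4$ pulls of $*$, and the current round is not deep. By induction, $U'=0$ unless $I_2$ has more than $\tau/2$ deep rounds.

By Lemma 6 and Markov's inequality, that event has probability $\tilde O(1/(\Delta\sqrt\tau))$. It is determined before $I_1$ starts, so Lemma 6 applies to $I$ conditionally on it. Thus $\mathbb EU'=\tilde O(1/\Delta)=\tilde O(Q)$. With (14), the case of no wild arm contributes $\tilde O(K)$.

### D.3 One Wild Arm

Suppose $i$ is the only wild arm. In addition to (13), the regret includes at most

$$\sum_{t\in I}(\mu_{i,t}-c)_++\sum_{t\in I:\,i_t=i}\big(2O_*+(c-\mu_{i,t})_+\big).$$

Let $D$ be $3a$ plus the initial depth of $*$. Let $F$ be the event that $i$ reaches depth at most $D$ during the four blocks. Outside $F$, its mean is always at most $c-2a$.

There are at most $KU(I)$ pulls of $i$ in $I$ with $\vartheta_t<c-a$. Consider the last pull in $I$ with $\vartheta_t\ge c-a$, if there is one. Its window contains all earlier pulls in $I$. By (12), summing over the pulls of $i$ in that window,

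$$\sum_s(c-a-\mu_{i,s})\lesssim\sqrt{\lambda\tau}.$$

The negative terms total at most $\tau D\,\mathbb 1_F$ in magnitude. Moreover,

$$(c-\mu)_+\le2(c-a-\mu)_++2a\,\mathbb 1\{\mu>c-2a\}.$$

By Lemma 6, the expected regret on $I$ for fixed paths is thus at most

$$Q+2\tau O_*+\tilde O(K\sqrt\tau)+O(\tau D\,\mathbb 1_F).$$

A wild arm exists with probability $O(K^3/\tau)$. After averaging, the first three terms contribute $\tilde O(K^4/\sqrt\tau)=\tilde O(1)$.

For the last term, cover the partial sums of the steps of $i$ by intervals of radius $a$, opening a new one whenever the walk leaves the current one. Let $V$ be their number, so that $i$ is wild exactly when $V\ge2$. The strong Markov property gives $\mathbb P(V>j)\le\mathbb P(i\text{ is wild})^j$. Hence $\mathbb E[V;V\ge2]\lesssim K^2/\tau$.

The initial position of $i$ is uniform. Given its steps and the other arms, $F$ therefore has probability at most $2V(D+a)$. Finally, $\mathbb ED^2\lesssim K^{-2}$. Summing over $i$, the last term contributes

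$$O\big(K\cdot\tau\cdot(K^2/\tau)\cdot K^{-2}\big)=O(K).$$

The expected regret on $I$ is $\tilde O(K)$, which proves Theorem 3. ∎
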